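\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Wasserstein Sketches with Sharp Distance Error Rates}}
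\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport between large measures is often computed on $M$-atom summaries obtained by $k$-means. In $\R^d$, the triangle inequality bounds the resulting error by $O(M^{-1/d})$. We determine the true rates in every dimension, assuming only a finite moment of some order above two. For optimal $k$-means summaries, the worst-case error in the squared Wasserstein distance has order exactly $M^{-(d+2)/(d(d+1))}$, and one fixed pair of densities attains this order up to logarithms for all large $M$. On the line the rate is $M^{-3/2}$, which answers a question of Akbari, Liu, Hamm and Kolouri in the negative. For $d\ge3$ it is slower than random subsampling. We then show that a different choice of cells removes the loss. Every such measure can be divided into $M$ convex cells whose centroids preserve its squared distance to all measures of bounded variance, simultaneously, with error $O(M^{-2/d})$. No $M$-atom summary achieves a better order. Two numbers stored with each sketch certify the error of every later comparison.
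\end{abstract}

\section{Introduction}\label{sec:intro}

Point clouds, cell populations and bags of embeddings often contain more points than an optimal transport solver can handle. A common remedy is to cluster each data set into $M$ groups, keep the centroids and their masses, and solve the small transport problem between these sketches. A sketch is built before one knows what it will be compared with. Its quality is therefore the largest error that it can cause in a later comparison.

The standard choice of clusters is $k$-means, which minimizes the quadratic Wasserstein distance $W_2$ between a measure and its sketch. In $\R^d$ this distance is $O(M^{-1/d})$ \citep{graf2000}, and the triangle inequality passes the same order on to pairwise comparisons \citep{beugnot2021}. That argument ignores the fact that residuals average to zero within each cell. \citet{akbari2026} quantified this cancellation on the line, where it governs sketches of the sliced Wasserstein distance. They proved that optimal quantizers have squared-distance error $O(M^{-2})$ for densities bounded above and below on an interval. They asked whether this order holds whenever the quantization errors are $O(M^{-1})$.

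Their question leads to two general ones. How accurately does $k$-means preserve transport distances? And can any choice of cells make the error second order, that is, of the size $M^{-2/d}$ of the \emph{squared} quantization error, without regularity of the data?

We answer both questions in every dimension. The obstruction for $k$-means is that an optimal transport map can jump across a hypersurface. If mass concentrates near that hypersurface, the $k$-means cells straddle it, and averaging erases the information about which side each point was on. Cells that avoid this loss must do so for all possible hypersurfaces at once. We show that such cells always exist. Table~\ref{tab:rates} compares the rates.

\begin{table}[t]
\centering\small
\caption{Exponent $\gamma$ in the bound $O(M^{-\gamma})$ on the error in $W_2^2$ between two $M$-atom summaries. The sampling row assumes bounded supports, holds in expectation, and has a logarithmic factor at $d=4$. The other rows need only a moment of order $p>2$.}
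\label{tab:rates}
\begin{tabular}{@{}lccccc@{}}
\toprule
summary & $d=1$ & $d=2$ & $d=3$ & $d=4$ & general $d$\\
\midrule
$k$-means, triangle inequality & $1$ & $1/2$ & $1/3$ & $1/4$ & $1/d$\\
random sample \citep{chizat2020} & $1/2$ & $1/2$ & $1/2$ & $1/2$ & $\min\{1/2,2/d\}$\\
\midrule
$k$-means, sharp (Theorem~\ref{thm:kmeans}) & $3/2$ & $2/3$ & $5/12$ & $3/10$ & $(d+2)/(d(d+1))$\\
best convex cells, sharp (Theorem~\ref{thm:main}) & $2$ & $1$ & $2/3$ & $1/2$ & $2/d$\\
\bottomrule
\end{tabular}
\end{table}

We prove the following results.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{The sharp rate for optimal quantizers.} Their worst-case squared-distance error has order $M^{-(d+2)/(d(d+1))}$ (Theorem~\ref{thm:kmeans}). We also find the sharp exponent for densities in $L^s$. It reaches $2/d$ only for bounded densities (Proposition~\ref{prop:density}).
\item \textbf{Second-order sketches for arbitrary measures.} Every measure with a moment of order $p>2$ has a centroid sketch with at most $M$ convex cells and error $O(M^{-2/d})$, uniformly over all comparison measures of bounded variance (Theorem~\ref{thm:main}). This order is optimal. In high dimension, the number of atoms needed for a given worst-case accuracy is roughly the square root of the number that $k$-means needs.
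\item \textbf{Certificates in every dimension.} The residual energy and the value of one convex quadratic program give a two-sided error interval for any centroid sketch (Corollary~\ref{cor:certificate}).
\item \textbf{Sliced distances and other costs.} Sliced sketches have error $O(M^{-3/2})$ with optimal quantizers and $O(M^{-2})$ with the new cells, in any ambient dimension (Corollary~\ref{cor:sliced}). A second-order sketch also preserves convex statistics and, on bounded sets, all smooth transport costs (Proposition~\ref{prop:convex}).
\end{itemize}
The results concern the dependence on $M$; constants depend on the dimension in which the cells are formed. The duality behind the certificate is known. The new content lies in the two rate theorems.

\section{Related Work}\label{sec:related}

\noindent\textbf{Transport between summaries.}
Quantization is used to accelerate transport solvers by \citet{merigot2011} and \citet{beugnot2021}. On the line, an optimal quantizer of $N$ points can now be computed in $O(N\log N)$ time \citep{chi2026}. The closest work to ours is \citet{akbari2026}. They express the error between two one-dimensional centroid sketches through the mismatch of their quantile partitions. Their Appendix~A.3 gives an $M$-dependent family of equal-mass sketches with error of order $M^{-3/2}$, and leaves the case of optimal quantizers open. Their analysis relies on quantile functions and is specific to the line.

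\medskip\noindent\textbf{Quantization theory.}
Pierce's lemma and Zador's theorem give the order $M^{-2/d}$ of the squared quantization error \citep[Section~6]{graf2000}. The centroid condition transfers this order to integrands with a Lipschitz gradient \citep{pages1998}. \citet{lemaire2020} extend it to Lipschitz convex integrands on the line, under conditions on the density. Transport potentials are convex but need not be differentiable, so the nonsmooth case is the one that matters here. Our analysis of $k$-means starts from the insertion and deletion inequalities of \citet{graf2012}.

\medskip\noindent\textbf{Empirical transport costs.}
For boundedly supported measures, \citet[Theorem~2]{chizat2020} bound the expected error in $W_2^2$ from $M$ independent samples by a constant times $M^{-1/2}$ if $d\le3$, $M^{-1/2}\log M$ if $d=4$, and $M^{-2/d}$ if $d\ge5$. \citet{manole2024} treat other smooth costs. We borrow from these works the use of the entropy of convex functions \citep{bronshtein1976}. For $d\ge5$, their method already gives $M$-atom summaries with error $O(M^{-2/d})$ when all measures lie in a fixed ball. Theorem~\ref{thm:main} covers every dimension, allows heavy tails on both sides, and produces the centroids of convex cells.

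\medskip\noindent\textbf{Convex order and discrepancy.}
Centroid sketches of $\mu$ are the finitely supported measures below $\mu$ in the convex order. Our certificate is a barycentric transport cost \citep{gozlan2017}, or equivalently the length of a Wasserstein projection in that order \citep{alfonsi2020}. See also \citet{wiesel2023} for the link with maximal correlation. The exchange argument that makes cells convex follows \citet{kleiner2024}. Our reduction of the number of atoms is modelled on partial colouring by volume estimates \citep{gluskin1989}, on its use for approximating zonoids \citep{matousek1996}, and on the random-point method of \citet{rothvoss2017}. We prove the versions of these tools that we use.

\section{Centroid Sketches in $\R^d$}\label{sec:method}

\noindent\textbf{Notation.}
Write $\norm\mu_p=(\int\abs x^p\,d\mu)^{1/p}$, and let $\Pcal_2(\R^d)$ be the set of probability measures with $\norm\mu_2<\infty$. The total variance of $\mu$ is $\sigma_\mu^2$. Closed balls are denoted by $B(x,t)$, and $\Ball=B(0,1)$. We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $d$ and on the moment or density parameters in the statement. The \emph{maximal correlation} is $\MC(\mu,\nu)=\max\E\ip XY$, the maximum being over couplings of $X\sim\mu$ and $Y\sim\nu$. It satisfies
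\begin{equation}\label{eq:mc}
 W_2^2(\mu,\nu)=\norm\mu_2^2+\norm\nu_2^2-2\MC(\mu,\nu),\qquad
 \abs{\MC(\alpha,\eta)-\MC(\beta,\eta)}\le W_2(\alpha,\beta)\norm\eta_2 .
\end{equation}
The inequality follows by gluing couplings and applying Cauchy--Schwarz.

\subsection{Optimal quantizers}
For $\mu\in\Pcal_2(\R^d)$ let
\[
 e_M(\mu)=\min_{\abs A\le M}\int\dist(x,A)^2\,d\mu(x).
\]
An \emph{optimal $M$-atom quantizer} is the image of $\mu$ under a Borel nearest-point map onto a minimizing set $A$. Minimizers exist, and each centre whose cell has positive mass is the mean of that cell. If $\mu$ has infinite support, all cells have positive mass \citep[Section~4]{graf2000}. Our statements about optimal quantizers hold for every choice of minimizer.

\subsection{Centroid sketches}
\begin{definition}[centroid sketch]\label{def:sketch}
A \emph{centroid sketch} of $\mu\in\Pcal_2(\R^d)$ with $K$ cells is a decomposition $\mu=\sum_{j=1}^Kq_j\mu^j$ into probability measures $\mu^j$ with weights $q_j>0$. If $b_j$ is the mean of $\mu^j$, the sketch measure and the \emph{residual energy} are
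\[
 \hat\mu=\sum_jq_j\delta_{b_j},\qquad
 \varepsilon_\mu^2=\sum_jq_j\int\abs{x-b_j}^2\,d\mu^j(x)=\norm\mu_2^2-\norm{\hat\mu}_2^2 .
\]
The sketch is \emph{convex} if any two cells lie on opposite closed sides of some hyperplane.
\end{definition}
Optimal quantizers are convex centroid sketches with $\varepsilon_\mu^2=e_M(\mu)$. If $\mu$ has a density, the cells of a convex sketch are the restrictions of $\mu$ to convex polyhedra with disjoint interiors. On the line, convex sketches correspond to partitions into consecutive quantile intervals, as in \citet{akbari2026}.

\subsection{Transport defect}
We measure how differently two measures behave in comparisons by
\[
 H(\alpha,\beta)=\sup_{\norm\eta_2\le1}\abs{\MC(\alpha,\eta)-\MC(\beta,\eta)}.
\]
This quantity satisfies the triangle inequality, and $H\le W_2$ by \eqref{eq:mc}. For a centroid sketch of $\mu$, define the \emph{lost correlation} and the \emph{transport defect} by
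\[
 \Gamma_\mu(\eta)=\MC(\mu,\eta)-\MC(\hat\mu,\eta),\qquad \rho_\mu=H(\mu,\hat\mu).
\]

\section{Theory}\label{sec:theory}
In this section $\hat\mu$ and $\hat\nu$ are centroid sketches of $\mu,\nu\in\Pcal_2(\R^d)$, built independently of each other, and $D=W_2(\hat\mu,\hat\nu)$.

\subsection{Distance identity and certificates}
\begin{proposition}[lost-correlation identity]\label{prop:identity}
For every $\eta\in\Pcal_2(\R^d)$ we have $\Gamma_\mu(\eta)\ge0$, and
\begin{align}
 W_2^2(\mu,\eta)-W_2^2(\hat\mu,\eta)&=\varepsilon_\mu^2-2\Gamma_\mu(\eta),\label{eq:one}\\
 W_2^2(\mu,\nu)-D^2&=\varepsilon_\mu^2+\varepsilon_\nu^2-2\Gamma_\mu(\nu)-2\Gamma_\nu(\hat\mu).\label{eq:two}
\end{align}
\end{proposition}
\begin{proof}
Any coupling of $\hat\mu$ and $\eta$ has the form $\sum_jq_j\delta_{b_j}\otimes\eta^j$. The coupling $\sum_jq_j\mu^j\otimes\eta^j$ of $\mu$ and $\eta$ has the same correlation, so $\Gamma_\mu(\eta)\ge0$. Equation \eqref{eq:one} follows from \eqref{eq:mc}. Applying it first to $\mu$ and then to $\nu$ gives \eqref{eq:two}.
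\end{proof}

Thus sketches underestimate the squared distance by at most $\varepsilon_\mu^2+\varepsilon_\nu^2$. Any larger error is an overestimate, and it is caused by lost correlation.

\begin{corollary}[certificates in $\R^d$]\label{cor:certificate}
Every centroid sketch satisfies $\Gamma_\mu(\eta)\le\rho_\mu\sigma_\eta$ and $\varepsilon_\mu^2\le2\rho_\mu\sigma_\mu$. Moreover,
\begin{equation}\label{eq:certificate}
 0\le D^2+\varepsilon_\mu^2+\varepsilon_\nu^2-W_2^2(\mu,\nu)\le2(\rho_\mu\sigma_\nu+\rho_\nu\sigma_\mu).
\end{equation}
If $\mu=\sum_iw_i\delta_{x_i}$ is finitely supported, with $w_i>0$, then
\begin{equation}\label{eq:qp}
 \rho_\mu^2=\min_\pi\sum_iw_i\Bigl|x_i-\frac1{w_i}\sum_j\pi_{ij}b_j\Bigr|^2,
\end{equation}
where $\pi$ ranges over nonnegative matrices with row sums $w_i$ and column sums $q_j$.
\end{corollary}
Since $\sigma_\mu^2=\sigma_{\hat\mu}^2+\varepsilon_\mu^2$, storing $\varepsilon_\mu$ and $\rho_\mu$ with each sketch suffices to evaluate \eqref{eq:certificate}. Appendix~\ref{app:certificate} contains the proof.

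\subsection{Rates: optimal quantizers}
\begin{theorem}[sharp distance error of $k$-means]\label{thm:kmeans}
Let $d\ge1$ and $p>2$, let $\hat\mu,\hat\nu$ be optimal $M$-atom quantizers, and put
\[
 \gamma_d=\frac{d+2}{d(d+1)}.
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\norm\mu_p,\norm\nu_p\le1$, then for every $M\ge1$,
\[
 -C_{d,p}M^{-\gamma_d}\le W_2^2(\mu,\nu)-D^2\le C_{d,p}M^{-2/d}.
\]
\item For every sufficiently large $M$ there are absolutely continuous $\mu,\nu$ on $\Ball$ with $D^2-W_2^2(\mu,\nu)\ge c_dM^{-\gamma_d}$, where $c_d>0$.
\item There is one pair of absolutely continuous measures $\mu,\nu$ on $\Ball$ such that $D^2-W_2^2(\mu,\nu)\ge c_dM^{-\gamma_d}(\log M)^{-4}$ for all sufficiently large $M$.
\end{enumerate}
\end{theorem}

We have $1/d<\gamma_d<2/d$ for every $d$. For $d=1$, the pair in (c) has $\varepsilon_\mu,\varepsilon_\nu=O(M^{-1})$, so the question of \citet{akbari2026} has a negative answer even for fixed measures. For $d\ge3$ we have $\gamma_d<\min\{1/2,2/d\}$. On the pair in (c), globally optimal $k$-means is then less accurate than $M$ random samples, by a power of $M$.

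The exponent comes from a balance of two bounds. Adding a centre to an optimal quantizer gains at most $g\lesssim M^{-1-2/d}$. Hence, within a cube of side $h$, the points at distance about $h$ from their centres have mass $O(g/h^2)$. The gradient of a Lipschitz convex function has total oscillation $O(h^{1-d})$ over a grid of such cubes in $\Ball$. These points therefore lose correlation $O(gh^{-d})$. They also lose at most $O(h)$, and the two bounds meet at $h=g^{1/(d+1)}$. Appendix~\ref{app:upper} proves the upper bound. Appendix~\ref{app:sharp} shows that a slab of this thickness attains it.

The same argument determines how much an integrability assumption helps.

\begin{proposition}[densities in $L^s$]\label{prop:density}
Let $1<s\le\infty$, and let $\mu,\nu$ on $\Ball$ have densities with $L^s$ norm at most $F$. Their optimal $M$-atom quantizers satisfy
\[
 \abs{W_2^2(\mu,\nu)-D^2}\le C_{d,s,F}M^{-\gamma_{d,s}},\qquad
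 \gamma_{d,s}=\frac{d+2}{d}\cdot\frac{2-1/s}{d+2-1/s}.
\]
For $s<\infty$ and $F$ large enough in terms of $d$ and $s$, some pair in this class attains the order $M^{-\gamma_{d,s}}$ for each large $M$.
\end{proposition}
At $s=\infty$ the rate is $M^{-2/d}$. This extends the bounded-density result of \citet{akbari2026} to all dimensions, with no lower bound on the densities and no condition on the shape of their supports.

\subsection{Rates: second-order sketches}
The loss in Theorem~\ref{thm:kmeans} is caused by the $k$-means objective. It can be avoided within the class of convex centroid sketches.

\begin{theorem}[second-order sketches]\label{thm:main}
Let $d\ge1$, $p>2$ and $\norm\mu_p<\infty$. For every $M\ge1$, the measure $\mu$ has a convex centroid sketch with at most $M$ cells such that
\begin{equation}\label{eq:main}
 \rho_\mu\le C_{d,p}\norm\mu_pM^{-2/d}.
\end{equation}
Consequently, for all $\eta\in\Pcal_2(\R^d)$ simultaneously,
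\begin{equation}\label{eq:uniform}
 \abs{W_2^2(\mu,\eta)-W_2^2(\hat\mu,\eta)}\le2C_{d,p}\norm\mu_p\max\{\sigma_\mu,\sigma_\eta\}\,M^{-2/d}.
\end{equation}
If $\norm\mu_p,\norm\nu_p\le1$ and both measures are sketched in this way, then $\abs{W_2^2(\mu,\nu)-D^2}\le4C_{d,p}M^{-2/d}$.
\end{theorem}

Taking $\eta=\hat\mu$ in \eqref{eq:uniform} recovers Pierce's bound $e_M(\mu)\lesssim\norm\mu_p^2M^{-2/d}$. The theorem says that, under the same hypothesis, this accuracy can be had in every comparison at once.

The order is optimal for each $\mu$ that has a nonzero absolutely continuous part. For any $M$-atom measure $\alpha$, the error $W_2^2(\mu,\eta)-W_2^2(\alpha,\eta)$ equals $W_2^2(\mu,\alpha)$ at $\eta=\alpha$ and $-W_2^2(\mu,\alpha)$ at $\eta=\mu$. Both have size at least $e_M(\mu)$, and $M^{2/d}e_M(\mu)$ has a positive limit by Zador's theorem \citep[Theorem~6.2]{graf2000}. Since the two signs differ, a stored additive correction cannot improve the order either.

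The proof, in Appendix~\ref{app:main}, chooses the atoms first and the cells afterwards. Starting from a fine discretization, we repeatedly change the weights in a direction that is almost invisible to every transport potential. Each change is by a bounded factor, which keeps the potentials before and after the change in comparable classes. This is what allows $\eta$ to be unbounded. A concave function of the weights pays for the accumulated error and forces most weights towards zero. A projection then turns the surviving atoms into centroids, and exchanges of mass make the cells convex.

For an input with $N$ atoms, the proof finds a centroid sketch satisfying \eqref{eq:main} by solving an expected $O(N^2)$ convex programs of size polynomial in $N$. Only the last step, which makes the cells convex, is nonconstructive, and the error bounds do not depend on it.

\subsection{Sliced sketches}
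For unit vectors $\Theta=(\theta_1,\dots,\theta_L)$, let $\mu_\ell$ be the image of $\mu$ under $x\mapsto\ip{\theta_\ell}x$. Put $\SW_{2,\Theta}^2=L^{-1}\sum_\ell W_2^2(\mu_\ell,\nu_\ell)$, and let $D_{\Theta,M}^2$ be the same average for $M$-atom sketches of the slices.

\begin{corollary}[sliced rates]\label{cor:sliced}
Let $\norm\mu_p,\norm\nu_p\le1$ with $p>2$. In every ambient dimension and for every $\Theta$,
\[
 \abs{\SW_{2,\Theta}^2-D_{\Theta,M}^2}\le
 \begin{cases}
 C_pM^{-3/2}&\text{for optimal quantizers of the slices},\\
 C_pM^{-2}&\text{for the sketches of Theorem~\ref{thm:main}}.
 \end{cases}
\]
The exponent $3/2$ cannot be improved for any $\Theta$.
\end{corollary}
\begin{proof}
Projection does not increase $\norm\cdot_p$, so we may average the one-dimensional bounds. For sharpness, place the one-dimensional pair of Theorem~\ref{thm:kmeans}(b) on the line spanned by $\theta_1$. Each slice is a scaled copy of that pair. Its error is therefore multiplied by $L^{-1}\sum_\ell\ip{\theta_\ell}{\theta_1}^2>0$.
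\end{proof}
Both kinds of sketch consist of at most $M$ weighted points per slice. They have the same storage bound and the same $O(LM)$ comparison time.

\subsection{Convex statistics and other costs}
The transport defect also controls quantities other than $W_2$.

\begin{proposition}[one sketch for many costs]\label{prop:convex}
Let $\hat\mu$ be a centroid sketch of $\mu$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\psi:\R^d\to\R$ is convex and has a Borel selection of subgradients $\nabla\psi\in L^2(\mu)$, then
\[
 0\le\int\psi\,d\mu-\int\psi\,d\hat\mu\le\rho_\mu\norm{\nabla\psi}_{L^2(\mu)}.
\]
\item Let $\mu$ be supported on $\Ball$, let $\mathcal Y$ be a compact metric space, and let $c$ be continuous on $\Ball\times\mathcal Y$. Suppose that each $c(\cdot,y)$ is $1$-Lipschitz and each $\abs x^2/2-c(x,y)$ is convex in $x$. Then the optimal transport cost $T_c$ satisfies $\abs{T_c(\mu,\eta)-T_c(\hat\mu,\eta)}\le2\rho_\mu$ for every probability measure $\eta$ on $\mathcal Y$.
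\end{enumerate}
\end{proposition}
By (a) and Theorem~\ref{thm:main}, a single division into $M$ convex cells makes the gap in Jensen's inequality $O(M^{-2/d})$ for all $1$-Lipschitz convex functions. After rescaling the cost, (b) covers $W_r^r$ on bounded sets for every $r\ge2$.

\section{Conclusion}\label{sec:conclusion}
Approximating a measure and preserving its distances to other measures call for different cells. Optimal quantizers solve the first problem, and their worst-case error in the second has order $M^{-(d+2)/(d(d+1))}$. Other convex cells attain the optimal order $M^{-2/d}$ in both problems, under the moment assumption of classical quantization theory. These are worst-case statements: for bounded densities on a ball, $k$-means already has the optimal order. Our construction has large constants and has not been tested numerically. It would be useful to know whether the rate can be reached in near-linear time, and whether the cells can be taken to form a power diagram.

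\clearpage
\appendix
\section{Proofs}\label{app:proofs}
We use the shells $\mathsf S_0=\Ball$ and $\mathsf S_k=\{2^{k-1}<\abs x\le2^k\}$ for $k\ge1$. If $\norm\mu_p\le1$, then $\mu(\mathsf S_k)\lesssim2^{-kp}$.

\subsection{Proofs of Corollary~\ref{cor:certificate} and Proposition~\ref{prop:convex}}\label{app:certificate}

\begin{lemma}[projection onto centroids]\label{lem:projection}
Let $\alpha=\sum_{i=1}^nw_i\delta_{z_i}$ be a probability measure with $w_i>0$, and let $\beta\in\Pcal_2(\R^d)$. Let $Z\subset(\R^d)^n$ consist of the tuples of cell means of all decompositions $\beta=\sum_iw_i\beta^i$. Then $Z$ is convex and compact, and
\[
 \min_{c\in Z}\Bigl(\sum_iw_i\abs{z_i-c_i}^2\Bigr)^{1/2}=\sup_{\norm\eta_2\le1}\bigl(\MC(\alpha,\eta)-\MC(\beta,\eta)\bigr).
\]
\end{lemma}
\begin{proof}
Decompositions correspond to functions $g_i\ge0$ with $\sum_ig_i=1$ and $\int g_i\,d\beta=w_i$. These form a nonempty, convex, weakly compact subset of $L^2(\beta)^n$. The set $Z$ is its image under the continuous linear map $c_i=w_i^{-1}\int xg_i\,d\beta$.

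Use the inner product $\ip zy_w=\sum_iw_i\ip{z_i}{y_i}$. For $c\in Z$, the measure $\beta_c=\sum_iw_i\delta_{c_i}$ is a centroid sketch of $\beta$. If $\norm\eta_2\le1$, Proposition~\ref{prop:identity} and \eqref{eq:mc} give
\[
 \MC(\alpha,\eta)-\MC(\beta,\eta)\le\MC(\alpha,\eta)-\MC(\beta_c,\eta)\le\norm{z-c}_w .
\]
Conversely, the distance from $z$ to $Z$ equals $\sup_{\norm y_w\le1}(\ip zy_w-\max_{c\in Z}\ip cy_w)$. Put $\eta_y=\sum_iw_i\delta_{y_i}$, so that $\norm{\eta_y}_2=\norm y_w$ and $\ip zy_w\le\MC(\alpha,\eta_y)$. The couplings of $\beta$ and $\eta_y$ are the measures $\sum_iw_i\beta^i\otimes\delta_{y_i}$. Hence $\max_{c\in Z}\ip cy_w=\MC(\beta,\eta_y)$, which gives the reverse inequality.
\end{proof}

\begin{lemma}[Jensen gaps are lost correlation]\label{lem:jensen}
Let $\psi$ be as in Proposition~\ref{prop:convex}(a) and let $\eta=(\nabla\psi)_\#\mu$. Then $0\le\int\psi\,d(\mu-\hat\mu)\le\Gamma_\mu(\eta)$.
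\end{lemma}
\begin{proof}
The convex conjugate satisfies $\psi(x)+\psi^*(\nabla\psi(x))=\ip x{\nabla\psi(x)}$. The right side is $\mu$-integrable, $\psi$ has an affine minorant, and $\psi^*\ge-\psi(0)$. Thus both terms on the left are integrable, and $\MC(\mu,\eta)\ge\int\psi\,d\mu+\int\psi^*\,d\eta$. Young's inequality gives $\MC(\hat\mu,\eta)\le\int\psi\,d\hat\mu+\int\psi^*\,d\eta$. Subtracting proves the upper bound. The lower bound is Jensen's inequality in each cell.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:certificate}]
Since $\mu$ and $\hat\mu$ have the same mean, $\Gamma_\mu(\eta)$ does not change when $\eta$ is translated. It is homogeneous of degree one under dilations of $\eta$. Hence $\Gamma_\mu(\eta)\le\rho_\mu\sigma_\eta$. Lemma~\ref{lem:jensen} with $\psi(x)=\abs x^2/2$ gives $\varepsilon_\mu^2/2\le\Gamma_\mu(\mu)\le\rho_\mu\sigma_\mu$. Equation \eqref{eq:two} and $\sigma_{\hat\mu}\le\sigma_\mu$ give \eqref{eq:certificate}. Because $\Gamma_\mu\ge0$, formula \eqref{eq:qp} is Lemma~\ref{lem:projection} with $\alpha=\mu$ and $\beta=\hat\mu$.
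\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Part (a) follows from Lemma~\ref{lem:jensen} and Corollary~\ref{cor:certificate}. For (b), Kantorovich duality \citep[Chapter~1]{villani2003} states that $T_c(\alpha,\eta)=\sup_\varphi(\int\varphi^c\,d\alpha+\int\varphi\,d\eta)$. Here $\varphi$ ranges over continuous functions on $\mathcal Y$, and $\varphi^c(x)=\min_y(c(x,y)-\varphi(y))$. The function $\psi=\abs x^2/2-\varphi^c$ is convex and $2$-Lipschitz on $\Ball$, and it extends to $\R^d$ with both properties. By (a),
\[
 \int\varphi^c\,d(\mu-\hat\mu)=\frac{\varepsilon_\mu^2}2-\int\psi\,d(\mu-\hat\mu)\in[-2\rho_\mu,\rho_\mu].
\]
The two suprema therefore differ by at most $2\rho_\mu$.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:kmeans} and Proposition~\ref{prop:density}}\label{app:upper}
Let $A$ be optimal for $e_M(\mu)$. Write $r(x)=\dist(x,A)$ and $g=e_M(\mu)-e_{M+1}(\mu)$. If $r(x)\ge3t$, then $r\ge2t$ on $B(x,t)$. Adding $x$ to $A$ lowers the squared distance by at least $3t^2$ throughout that ball. Hence
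\begin{equation}\label{eq:insert}
 r(x)\ge3t\quad\Longrightarrow\quad3t^2\mu(B(x,t))\le g.
\end{equation}
The next lemma is a uniform form of an estimate of \citet{graf2012}.

\begin{lemma}[gain from one centre]\label{lem:gain}
If $\norm\mu_p\le1$ with $p>2$, then $g\lesssim M^{-1-2/d}$ and $e_M(\mu)\lesssim M^{-2/d}$.
\end{lemma}
\begin{proof}
Assume $g>0$. An optimal $(M+1)$-atom quantizer $\sum_jq_j\delta_{b_j}$ then has $M+1$ atoms of positive mass. Reassigning cell $j$ to a different centre $b_l$ raises the cost by $q_j\abs{b_j-b_l}^2$ and leaves $M$ centres. Therefore
\[
 g\le q_j\abs{b_j-b_l}^2\qquad(j\ne l).
\]
Jensen's inequality gives $\sum_jq_j\abs{b_j}^p\le1$. So some centre lies in $\Ball$, and the $n_k$ centres in $\mathsf S_k$ have total mass $m_k\lesssim2^{-kp}$.

If $n_k\ge4$, at least $n_k/2$ of these centres have mass at most $2m_k/n_k$. By comparing volumes, two of them are within distance $C2^kn_k^{-1/d}$. This gives $g\lesssim m_k4^kn_k^{-1-2/d}$. If $k\ge1$ and $1\le n_k\le3$, the same bound follows by taking $b_l\in\Ball$. Summing over the shells,
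\[
 M+1=\sum_kn_k\le3+C\sum_{k\ge0}\bigl(2^{-k(p-2)}/g\bigr)^{d/(d+2)}\lesssim g^{-d/(d+2)},
\]
where we used $g\le e_1(\mu)\le1$. This is the first claim. The second follows by summing the increments, since $e_M(\mu)\to0$.
\end{proof}

\begin{lemma}[total oscillation of a convex gradient]\label{lem:osc}
Let $\psi:\R^d\to\R$ be convex and $\Lambda$-Lipschitz, and let $0<h\le2R$. For each cube $Q$ in a grid of side $h$, let $B_Q$ be the concentric ball of radius $(4+\sqrt d)h$. Let $\omega_Q$ be the diameter of $\bigcup_{x\in B_Q}\partial\psi(x)$. Then
\[
 \sum_{Q:\,Q\cap B(0,R)\ne\emptyset}\omega_Q\lesssim\Lambda(R/h)^{d-1}.
\]
\end{lemma}
\begin{proof}
The distributional Laplacian $\Delta\psi$ is a nonnegative measure. It satisfies $\int\chi\,d\Delta\psi=-\int\ip{\nabla\chi}{\nabla\psi}\,dx$ for compactly supported Lipschitz $\chi$. Choosing a cutoff function shows that $\Delta\psi(B(0,T))\lesssim\Lambda T^{d-1}$ for all $T>0$.

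Write $B_Q=B(x_Q,t)$. Subtract from $\psi$ a supporting affine function at $x_Q$, obtaining a convex $\phi\ge0$ with $\phi(x_Q)=0$. If $x\in B_Q$ and $v\in\partial\phi(x)$, a step of length $t$ from $x$ in the direction of $v$ gives $t\abs v\le\sup_{B(x_Q,2t)}\phi$. A convex function is at most its average over a ball centred at the point. Also $\phi(y)\le\ip{\nabla\phi(y)}{y-x_Q}$ almost everywhere. Hence
\[
 t\abs v\lesssim t^{-d}\int_{B(x_Q,3t)}\ip{\nabla\phi(y)}{y-x_Q}\,dy
 =\frac{t^{-d}}2\int\bigl(9t^2-\abs{y-x_Q}^2\bigr)_+\,d\Delta\psi(y).
\]
It follows that $\omega_Q\lesssim h^{1-d}\Delta\psi(B(x_Q,3t))$. The balls $B(x_Q,3t)$ have bounded overlap and lie in $B(0,CR)$, so summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}(a)]
We show that
\begin{equation}\label{eq:gamma}
 \Gamma_\mu(\eta)\lesssim g^{1/(d+1)}\qquad\text{whenever }\norm\mu_p,\norm\eta_p\le1.
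\end{equation}
Since $\norm{\hat\mu}_p\le1$, this bound applies to both lost correlations in \eqref{eq:two}. Lemma~\ref{lem:gain} then completes the proof.

Let $(X,Y)$ be an optimal coupling of $\mu$ and $\eta$. By the Knott--Smith criterion \citep[Theorem~2.12]{villani2003}, there is a proper lower semicontinuous convex $\psi$ with $Y\in\partial\psi(X)$ almost surely. Let $\hat X$ be the centre assigned to $X$, so that $\hat X=\E[X\mid\hat X]$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $\hat X$. Then $\abs{X-X'}\le r(X)+r(X')$, and by symmetry
\begin{equation}\label{eq:sym}
 \Gamma_\mu(\eta)\le\E\ip{X-\hat X}Y=\tfrac12\E\ip{X-X'}{Y-Y'}
 \le2\,\E\bigl[r(X)\abs{Y-Y'}\mathbf 1_{\{r(X')\le r(X)\}}\bigr].
\end{equation}

For $\Lambda,R\in\{1,2,4,\dots\}$ and $h\in2^{\mathbb Z}$, let $I(\Lambda,R,h)$ be the part of the last expectation on which
\[
 \max\{1,\abs Y,\abs{Y'}\}\in(\Lambda/2,\Lambda],\qquad
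 \max\{1,\abs X\}\in(R/2,R],\qquad r(X)\in[h,2h).
\]
Some centre lies in $\Ball$, so only $h\le2R$ contributes. Put $T=\max\{\Lambda,R\}$. By Markov's inequality, the first two conditions hold together with probability $\lesssim T^{-p}$. Therefore
\begin{equation}\label{eq:first}
 I(\Lambda,R,h)\lesssim\Lambda hT^{-p}.
\end{equation}

For a second bound, define
\[
 \psi_\Lambda(x)=\sup\{\psi(x_0)+\ip{y_0}{x-x_0}:\ y_0\in\partial\psi(x_0),\ \abs{y_0}\le\Lambda\}.
\]
The family is nonempty because $\norm\eta_p\le1$, and $\psi_\Lambda\le\psi$. So $\psi_\Lambda$ is finite, convex and $\Lambda$-Lipschitz, and $y_0\in\partial\psi_\Lambda(x_0)$ for every pair in the family. Apply Lemma~\ref{lem:osc} to $\psi_\Lambda$. On the event under consideration, $\abs{X-X'}\le4h$. If $X\in Q$, then $X,X'\in B_Q$, and so $\abs{Y-Y'}\le\omega_Q$. The set $Q\cap\{r\ge h\}$ is covered by $O(1)$ balls of radius $h/3$ centred in it. By \eqref{eq:insert}, its mass is $\lesssim g/h^2$. Summing over the cubes that meet $B(0,R)$,
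\begin{equation}\label{eq:second}
 I(\Lambda,R,h)\le2h\sum_Q\omega_Q\,\mu(Q\cap\{r\ge h\})\lesssim\Lambda gR^{d-1}h^{-d}.
\end{equation}

The bound \eqref{eq:first} increases geometrically in $h$, and \eqref{eq:second} decreases geometrically. Using the smaller of the two at each scale gives
\[
 \sum_hI(\Lambda,R,h)\lesssim\Lambda\,T^{-pd/(d+1)}\bigl(gR^{d-1}\bigr)^{1/(d+1)}
 \le g^{1/(d+1)}T^{-(p-2)d/(d+1)}.
\]
There are $2k+1$ pairs $(\Lambda,R)$ with $T=2^k$. Since $p>2$, the sum over all pairs converges, which proves \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:density}]
Put $\vartheta=1-1/s\in(0,1]$, and let $\eta$ be any probability measure on $\Ball$. Only $\Lambda=R=1$ occurs in the preceding proof. The function $\omega=\sum_Q\omega_Q\mathbf 1_Q$ is at most $2$, and $\int\omega\,dx\lesssim h$ by Lemma~\ref{lem:osc}. H\"older's inequality gives $\int\omega\,d\mu\lesssim h^\vartheta$. Using both inequalities in \eqref{eq:second},
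\[
 \Gamma_\mu(\eta)\lesssim\sum_h\min\{h^{1+\vartheta},gh^{-d}\}\lesssim g^{(1+\vartheta)/(d+1+\vartheta)}\lesssim M^{-\gamma_{d,s}}.
\]
Apply this to both lost correlations in \eqref{eq:two}, and note that $\gamma_{d,s}\le2/d$.
\end{proof}

\subsection{Sharpness for optimal quantizers}\label{app:sharp}
Write $x=(u,z)\in\R^{d-1}\times\R$ and $\xi=M^{-1-2/d}$. Let $\lambda$ be the uniform law on $[0,1]^{d-1}$, which is a point mass if $d=1$. Let $U[a,b]$ be the uniform law on $[a,b]$. Our examples have the form
\begin{equation}\label{eq:product}
 \mu=\lambda\otimes\kappa,\qquad\supp\kappa\subset[-1,3],\qquad\kappa\ge\tfrac12U[2,3].
\end{equation}
We call $[0,1]^{d-1}\times[2,3]$ the \emph{bulk}. It competes for centres with the rest of the measure. After scaling, Lemma~\ref{lem:gain} with $p=3$ gives $g\lesssim\xi$, with a constant depending only on $d$.

\begin{lemma}[optimal cells straddle a thin slab]\label{lem:slab}
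There is $c_0=c_0(d)\in(0,1/4]$ with the following property. Let $\mu$ satisfy \eqref{eq:product}, and let $z_0\in[0,1]$ and $0<\zeta\le1$. Suppose that the restriction of $\kappa$ to $(z_0-\zeta,z_0+\zeta)$ is $wU[z_0-\tau,z_0+\tau]$, with $w,\tau>0$. Put $\ell=(\xi/w)^{1/(d+1)}$, and assume that $\tau\le c_0\ell$ and $\ell\le c_0\zeta$. Then every optimal $M$-atom quantizer with $r\le\zeta/4$ on $\supp\mu$ satisfies
\[
 \int\abs{z-z_0}\,d(\mu-\hat\mu)\ge w\tau/4.
\]
\end{lemma}
\begin{proof}
Let $S=[0,1]^{d-1}\times[z_0-\tau,z_0+\tau]$, and regard the cells as subsets of $\supp\mu$. They have diameter at most $\zeta/2$, and $\tau<\zeta/2$. So a cell that meets $S$ is contained in $S$, and so is its centre. Let $A_S$ be the set of these centres. The implicit constants below do not depend on $c_0$.

\emph{Cells in the slab are small.}
For $x\in S$ and $4\tau\le t\le1$ we have $\mu(B(x,t))\gtrsim wt^{d-1}$. If also $r(x)\ge3t$, then \eqref{eq:insert} gives $t\le C_1\ell$ for a constant $C_1\ge1$. The value $t=2C_1\ell$ is admissible when $c_0$ is small. Hence $r\le6C_1\ell$ on $S$, and each cell in $S$ has mass $\lesssim w\ell^{d-1}$.

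\emph{Centres in the slab are separated.}
Since $\abs A\le M$, comparing volumes gives a point of the bulk with $r\gtrsim M^{-1/d}$. Adding it as a centre lowers the cost of the bulk by $\gtrsim\xi$. Let $b\ne b'$ be in $A_S$, and let $q$ be the mass of the cell of $b$. Reassigning that cell to $b'$ costs $q\abs{b-b'}^2$ and frees a centre for the bulk. Optimality forces $q\abs{b-b'}^2\gtrsim\xi$. Since $q\lesssim w\ell^{d-1}$, we get $\abs{b-b'}\ge c_1\ell$ for a constant $c_1>0$. Take $c_0\le c_1/4$. If $d=1$, this shows that $A_S$ is a single point. If $d\ge2$, the $u$-coordinates of the points of $A_S$ are $c_1\ell/2$-separated.

\emph{Most vertical segments lie in one cell.}
Call $u$ \emph{bad} if $\{u\}\times[z_0-\tau,z_0+\tau]$ meets two cells. This cannot happen for $d=1$. For $d\ge2$, let $a,a'$ be the $u$-coordinates of the two centres. Heights in $S$ differ by at most $2\tau$, so the nearest-centre rule gives
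\[
 \bigl|\abs{u-a}^2-\abs{u-a'}^2\bigr|\le4\tau^2,\qquad\abs{u-a},\abs{u-a'}\le6C_1\ell.
\]
For a given pair, the first condition confines $u$ to a strip of width $\lesssim\tau^2/\ell$. Together the conditions confine it to a set of $\lambda$-measure $\lesssim\tau^2\ell^{d-3}$. By separation, there are $\lesssim\ell^{1-d}$ pairs with $\abs{a-a'}\le12C_1\ell$. The bad set thus has measure $\lesssim\tau^2/\ell^2\le c_0^2$, which is at most $1/2$ when $c_0$ is small.

A cell $V$ contributes $\int_V\abs{z-z_0}\,d\mu-\abs{\int_V(z-z_0)\,d\mu}$ to the gap. The function $z-z_0$ integrates to zero on each complete segment. So this contribution is at least the integral of $\abs{z-z_0}$ over the complete segments in $V$. These segments have total mass at least $w/2$, and $\abs{z-z_0}$ has mean $\tau/2$ on each.
\end{proof}

We now choose the second measure. Let $\kappa$ be absolutely continuous with distribution function $F_\kappa$. Given heights $z_m\in[0,1]$ and numbers $a_m>0$ with $\sum_ma_m\le1$, put
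\[
 \psi(u,z)=\frac{\abs u^2}2+\int_0^zF_\kappa+\sum_ma_m\abs{z-z_m},\qquad\nu=(\nabla\psi)_\#\mu.
\]
The map $F_\kappa$ sends $\kappa$ to $U[0,1]$, and $\partial_z\psi-F_\kappa$ is nondecreasing. Hence $\nu$ has density at most $1$, and it is supported in $[0,1]^{d-1}\times[-1,2]$. Every term of $\psi$ is convex and has a nonnegative Jensen gap. By \eqref{eq:two} and Lemmas~\ref{lem:jensen} and~\ref{lem:gain}, for each $m$,
\begin{equation}\label{eq:lower}
 D^2-W_2^2(\mu,\nu)\ge2a_m\int\abs{z-z_m}\,d(\mu-\hat\mu)-C_dM^{-2/d}.
\end{equation}
A dilation depending only on $d$ places both measures in $\Ball$ and changes only the constants.

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}(b) and of sharpness in Proposition~\ref{prop:density}]
Take $\vartheta=0$ for the theorem and $\vartheta=1-1/s<1$ for the proposition. Set
\[
 w=\tfrac12\xi^{\vartheta/(d+1+\vartheta)},\qquad
 \ell=(\xi/w)^{1/(d+1)}\asymp\xi^{1/(d+1+\vartheta)},\qquad\tau=c_0\ell,
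\]
and let $\kappa=(1-w)U[2,3]+wU[-\tau,\tau]$. Use the single height $z_0=0$, with $a_0=1$ and $\zeta=1$. The slab contributes $w(2\tau)^{-\vartheta}\lesssim1$ to the $L^s$ norm of the density.

Every ball of radius $1/12$ centred in $\supp\mu$ has mass $\gtrsim w$, and $w/\xi\to\infty$. By \eqref{eq:insert}, $r\le1/4$ on $\supp\mu$ for large $M$. Lemma~\ref{lem:slab} applies and gives a gap of at least $w\tau/4\asymp\xi^{(1+\vartheta)/(d+1+\vartheta)}$. This is $M^{-\gamma_d}$ or $M^{-\gamma_{d,s}}$, respectively. Since $\vartheta<1$, it dominates the last term of \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}(c)]
For $m\ge10$ let $z_m=1/m$, $\tau_m=2^{-m}$ and $a_m=w_m=5/(m(m+1))$. Then $\sum_mw_m=1/2$. Put
\[
 \kappa=\tfrac12U[2,3]+\sum_{m\ge10}w_mU[z_m-\tau_m,z_m+\tau_m].
\]
Let $\zeta_m=1/(2m^2)$. Since $1/(m(m+1))-2^{-m}\ge\zeta_m$ for $m\ge10$, the interval $(z_m-\zeta_m,z_m+\zeta_m)$ meets no slab other than the $m$th.

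We claim that $\kappa([z-t,z+t])\gtrsim t^3$ for $z\in\supp\kappa$ and $0<t\le1$. This is clear if $z\in[2,3]$. If $z$ lies in a slab with $m\le4/t$, that slab has mass $\gtrsim t^2$, and the interval contains at least a fraction $t$ of it. Otherwise $0\le z\le t/2$, and the interval contains all slabs with $m>4/t$, whose total mass is $\gtrsim t$. The claim gives $\mu(B(x,t))\gtrsim t^{d+2}$ for $x\in\supp\mu$. By \eqref{eq:insert}, $r\lesssim\xi^{1/(d+4)}$ on $\supp\mu$.

Given a large $M$, let $m$ be the least index with $\tau_m\le c_0\xi^{1/(d+1)}$. Then $m\asymp\log M$ and $\tau_m\asymp M^{-\gamma_d}$. Both $w_m$ and $\zeta_m$ have order $(\log M)^{-2}$, so all hypotheses of Lemma~\ref{lem:slab} hold for this slab. The first term on the right of \eqref{eq:lower} is then at least $w_m^2\tau_m/2\gtrsim M^{-\gamma_d}(\log M)^{-4}$. It dominates the second term because $\gamma_d<2/d$.
\end{proof}

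\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the following theorem of \citet{bronshtein1976}. For $0<t\le1$, the convex $1$-Lipschitz functions from $[-1,1]^d$ to $[-1,1]$ can be covered by $\exp(C_dt^{-d/2})$ balls of radius $t$ in the uniform norm.

Let $\alpha=\sum_{i=1}^Nw_i\delta_{z_i}$ be a probability measure on $\Ball$ with all $w_i>0$. Let $\Fcal(\alpha)$ be the set of $f\in\R^N$ for which there are $y_1,\dots,y_N\in\R^d$ with
\begin{equation}\label{eq:class}
 f_j\ge f_i+\ip{y_i}{z_j-z_i}\quad\text{for all }i,j,\qquad\sum_iw_i\abs{y_i}^2\le1.
\end{equation}
This set is convex, contains $0$, and is invariant under adding constants.

\begin{lemma}[changing the weights]\label{lem:weights}
If $\alpha'=\sum_iw_i'\delta_{z_i}$ is a probability measure with $w_i'\ge w_i/2$ for all $i$, then
\[
 H(\alpha,\alpha')\le\sqrt2\sup_{f\in\Fcal(\alpha)}\Bigl|\sum_i(w_i'-w_i)f_i\Bigr|.
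\]
\end{lemma}
\begin{proof}
By \eqref{eq:mc}, it suffices to consider finitely supported $\eta$ with $\norm\eta_2\le1$. Linear programming duality gives
\[
 \MC(\alpha,\eta)=\min_{f\in\R^N}\Bigl\{\sum_iw_if_i+\int\max_j\bigl(\ip{z_j}y-f_j\bigr)\,d\eta(y)\Bigr\}.
\]
Let $f$ be a minimizer, let $\sum_iw_i\delta_{z_i}\otimes\eta^i$ be an optimal coupling, and let $y_i$ be the mean of $\eta^i$. By complementary slackness, the index $i$ attains the maximum on $\supp\eta^i$. Averaging over $\eta^i$ gives the first condition in \eqref{eq:class}, and Jensen's inequality gives the second. Thus $f\in\Fcal(\alpha)$. Using $f$ in the formula for $\alpha'$ yields
\[
 \MC(\alpha',\eta)-\MC(\alpha,\eta)\le\sum_i(w_i'-w_i)f_i.
\]
For the other direction, exchange $\alpha$ and $\alpha'$ and use $\Fcal(\alpha')\subset\sqrt2\,\Fcal(\alpha)$.
\end{proof}

The members of $\Fcal(\alpha)$ have no common Lipschitz bound independent of the weights. In $L^1$ they nevertheless obey the same entropy bound as Lipschitz convex functions.

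\begin{lemma}[entropy of potentials]\label{lem:entropy}
Let $S$ be a set of $n\ge1$ indices with total weight $m$. There is a set $\mathcal N\subset\R^S$ with $\abs{\mathcal N}\le e^n$ such that every $f\in\Fcal(\alpha)$ satisfies
\[
 \min_{v\in\mathcal N,\ a\in\R}\ \sum_{i\in S}w_i\abs{f_i-v_i-a}\le C_d\sqrt m\,n^{-2/d}.
\]
\end{lemma}
\begin{proof}
The vector $(\sqrt mf_i)_{i\in S}$ satisfies \eqref{eq:class} for the probability weights $w_i/m$ on $S$. We may therefore assume that $S$ contains all indices and $m=1$.

Some index $i_0$ has $\abs{y_{i_0}}\le1$. Subtract a constant so that $f_{i_0}=0$. For $k\ge0$ put
\[
 \psi_k(x)=\max_{i:\,\abs{y_i}\le2^k}\bigl(f_i+\ip{y_i}{x-z_i}\bigr),
\]
and let $u_0=\psi_0$ and $u_k=\psi_k-\psi_{k-1}$ for $k\ge1$. Each $\psi_k$ is convex and $2^k$-Lipschitz. By \eqref{eq:class}, $\psi_k(z_i)=f_i$ whenever $\abs{y_i}\le2^k$. In particular $\psi_k(z_{i_0})=0$, so $\abs{\psi_k}\lesssim2^k$ on $[-1,1]^d$. It also follows that $f_i=\sum_ku_k(z_i)$. By Markov's inequality, the indices with $u_k(z_i)\ne0$ have total weight at most $4^{1-k}$.

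Let $n_k=n/(2(k+1)^2)$, so that $\sum_kn_k\le n$. Apply Bronshtein's theorem to rescaled copies of $\psi_k$ and $\psi_{k-1}$. We obtain a set $\mathcal N_k$ of at most $e^{n_k}$ functions, independent of $f$, that contains some $v_k$ within uniform distance $t_k=C2^kn_k^{-2/d}$ of $u_k$. For $C$ large we may take $\mathcal N_k=\{0\}$ whenever $n_k\le1$.

The function $\tilde v_k=v_k\mathbf 1_{\{\abs{v_k}>t_k\}}$ is within $2t_k$ of $u_k$, and it vanishes wherever $u_k$ does. Hence
\[
 \sum_iw_i\Bigl|f_i-\sum_k\tilde v_k(z_i)\Bigr|\le\sum_k2t_k4^{1-k}
 \lesssim n^{-2/d}\sum_k2^{-k}(k+1)^{4/d}\lesssim n^{-2/d}.
\]
There are at most $\prod_ke^{n_k}\le e^n$ possible sums $\sum_k\tilde v_k$.
\end{proof}

\begin{lemma}[a large direction with a small effect]\label{lem:direction}
Let $S$ be a set of $n\ge2$ indices with total weight $m$. There is $x\in[-1,1]^S$ such that
\[
 \sum_{i\in S}w_ix_i=0,\qquad\sum_{i\in S}x_i^2\gtrsim n,\qquad
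 \sup_{f\in\Fcal(\alpha)}\Bigl|\sum_{i\in S}w_ix_if_i\Bigr|\lesssim\sqrt m\,n^{-2/d}.
\]
\end{lemma}
\begin{proof}
Let $t=C_d\sqrt m\,n^{-2/d}$ be the bound in Lemma~\ref{lem:entropy}, and measure distances in $\R^S$ in the $\ell_1$ norm. The set
\[
 K=\bigl\{(w_i(f_i-f_i'))_{i\in S}:\ f,f'\in\Fcal(\alpha)\bigr\}
\]
is convex and symmetric, and it contains the line spanned by $(w_i)_{i\in S}$. By Lemma~\ref{lem:entropy}, it lies within distance $2t$ of a union of at most $e^{2n}$ lines.

For a constant $\Lambda$ to be chosen, let $V=[-\Lambda t/n,\Lambda t/n]^S$. This cube has diameter $2\Lambda t$. The points of one line that are within $3t$ of $V$ lie in a segment of length at most $(2\Lambda+6)t$. So the points of $V$ within $3t$ of that line are covered by at most $2\Lambda+7$ balls of radius $4t$. Each ball has volume $(8t)^n/n!\le(8et/n)^n$. The fraction of $V$ at distance less than $t$ from $K$ is therefore at most
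\[
 (2\Lambda+7)\bigl(4e^3/\Lambda\bigr)^n.
\]
For a large absolute constant $\Lambda$, this is at most $1/2$ for every $n\ge2$.

Choose $v\in V$ at distance at least $t$ from $K$. By the separation theorem, there is $x\in[-1,1]^S$ with
\[
 \ip xv\ge t+\sup_{y\in K}\ip xy.
\]
The supremum is nonnegative, and $\ip xv\le\Lambda t\norm x_1/n\le\Lambda t$. It follows that $\norm x_1\ge n/\Lambda$, and hence $\sum_ix_i^2\ge n/\Lambda^2$. It also follows that the supremum is at most $\Lambda t$, which is the third claim. Since the supremum is finite and $K$ contains the line spanned by the weights, $\sum_iw_ix_i=0$.
\end{proof}

In this proof a uniformly random $v\in V$ succeeds with probability at least $1/2$. The vector $x$ is a dual solution of the convex program that computes the distance from $v$ to $K$, whose constraints are given by \eqref{eq:class}.

\begin{lemma}[halving the number of atoms]\label{lem:halving}
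There is $N_0=N_0(d)$ with the following property. For every probability measure $\alpha$ on $\Ball$ with $N\ge N_0$ atoms, there is a probability measure $\alpha'$ on $\Ball$ with at most $N/2$ atoms and $H(\alpha,\alpha')\lesssim N^{-2/d}$.
\end{lemma}
\begin{proof}
We change the weights in steps and track $\Phi=\sum_iw_i^{1/4}$. By concavity, $0\le\Phi\le N^{3/4}$. Put $\beta=d/(2d+8)$, so that $\beta(1/2+2/d)=1/4$, and let $\theta=\theta(d)>0$ be a small constant. For $a\in\{1,1/2,1/4,\dots\}$, let $S_a$ be the set of indices whose current weight lies in $(a/2,a]$. Call $a$ \emph{crowded} if
\[
 a\ge N^{-5}\qquad\text{and}\qquad\abs{S_a}\ge\max\{2,\ \theta N(aN)^\beta\}.
\]

\emph{One step.}
Suppose that $a$ is crowded, and write $n=\abs{S_a}$. Apply Lemma~\ref{lem:direction} to the current measure and the set $S_a$. Replace the weights in $S_a$ by $w_i(1\pm x_i/2)$, with one sign for all $i$. The weights stay positive and sum to one. By Lemma~\ref{lem:weights}, either sign moves the measure by $\lesssim(an)^{1/2}n^{-2/d}$ in $H$. The binomial series gives
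\[
 \tfrac12\bigl((1+t)^{1/4}+(1-t)^{1/4}\bigr)\le1-\tfrac3{32}t^2\qquad(\abs t\le1).
\]
So one of the two signs lowers $\Phi$ by $\gtrsim a^{1/4}\sum_ix_i^2\gtrsim a^{1/4}n$. Choose that sign. Up to a constant, the ratio of the movement to the decrease in $\Phi$ is at most
\[
 a^{1/4}n^{-1/2-2/d}\le a^{1/4}(\theta N)^{-1/2-2/d}(aN)^{-1/4}=\theta^{-1/2-2/d}N^{-3/4-2/d}.
\]

\emph{Total movement.}
Repeat the step while a crowded value exists. Each step lowers $\Phi$ by $\gtrsim N^{-5/4}$, so the process stops after $O(N^2)$ steps. The total decrease in $\Phi$ is at most $N^{3/4}$. By the triangle inequality, the total movement is $\lesssim\theta^{-1/2-2/d}N^{-2/d}$.

\emph{Counting the remaining atoms.}
At the end, the classes with $a>16/N$ contain at most $N/8$ atoms, since each of these atoms has weight above $8/N$. The classes with $N^{-5}\le a\le16/N$ are not crowded, so together they contain at most
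\[
 \sum_a\bigl(2+\theta N(aN)^\beta\bigr)\le C\log N+C_d\theta N
\]
atoms. This is at most $N/4$ if $\theta$ is small and $N_0$ is large. All other atoms have total weight at most $N^{-4}$. Move them to the origin, at a cost of at most $N^{-2}\le N^{-2/d}$ in $W_2$, and hence in $H$. At most $3N/8+1\le N/2$ atoms remain.
\end{proof}

\begin{lemma}[making the cells convex]\label{lem:convexify}
For every centroid sketch of $\mu$, there is a convex centroid sketch with the same weights and no larger transport defect.
\end{lemma}
\begin{proof}
Let $\hat\mu$ be the given sketch, with weights $q_j$. Let $Z$ be the set of tuples of cell means of all decompositions of $\mu$ with these weights. It is compact by Lemma~\ref{lem:projection}. Write $\mu_c=\sum_jq_j\delta_{c_j}$. The set
\[
 Z'=\{c\in Z:\ \MC(\mu_c,\eta)\ge\MC(\hat\mu,\eta)\text{ for all }\eta\in\Pcal_2(\R^d)\}
\]
is nonempty, and it is closed by \eqref{eq:mc}. Choose $c\in Z'$ maximizing $\norm{\mu_c}_2$, and let $\mu^j$ be the corresponding cells. The defect of this sketch is at most that of $\hat\mu$. We show that the sketch is convex.

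Fix $i\ne j$, and redivide $q_i\mu^i+q_j\mu^j$ into two cells of masses $q_i$ and $q_j$ in all possible ways. The possible means of the first cell form a convex set $G\subset\R^d$ that contains $c_i$. Suppose that $c_i$ is an interior point of $G$. Let $v=c_i-c_j$, or any nonzero vector if $c_i=c_j$. For small $t>0$, some redivision has means $c_i'=c_i+tq_jv$ and $c_j'=c_j-tq_iv$. Let $c'\in Z$ be the resulting tuple.

Both $c_i$ and $c_j$ lie strictly between $c_i'$ and $c_j'$. Split each of them between these two points, preserving its mean. The total mass and mean of the pair are unchanged, so the result is $q_i\delta_{c_i'}+q_j\delta_{c_j'}$. Thus $\mu_c$ is a centroid sketch of $\mu_{c'}$ with positive residual energy. Proposition~\ref{prop:identity} gives $c'\in Z'$, while $\norm{\mu_{c'}}_2>\norm{\mu_c}_2$. This contradicts the choice of $c$.

Hence some nonzero linear functional $\ip u\cdot$ attains its maximum over $G$ at $c_i$. Its essential infimum under $\mu^i$ is at least its essential supremum under $\mu^j$. Otherwise, exchanging two small equal masses between the cells would increase $\ip u{c_i}$. The two cells therefore lie on opposite closed sides of a hyperplane.
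\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Bounded support.}
Let $\mu$ be supported on $\Ball$. We claim that some probability measure $\alpha$ with at most $M$ atoms has $H(\mu,\alpha)\lesssim M^{-2/d}$. If $M<N_0$, take $\alpha=\delta_0$. Otherwise, start from a finitely supported measure on $\Ball$ within $M^{-2/d}$ of $\mu$ in $W_2$. Apply Lemma~\ref{lem:halving} until at most $M$ atoms remain. The sizes to which it is applied all exceed $M$ and fall by a factor of at least two each time. The errors therefore sum to $O(M^{-2/d})$. By scaling, a measure on $B(0,R)$ has such an approximation with error $\lesssim RM^{-2/d}$.

\emph{Mixtures.}
For finite mixtures $\alpha=\sum_km_k\alpha_k$ and $\beta=\sum_km_k\beta_k$ with the same weights,
\begin{equation}\label{eq:mixture}
 H(\alpha,\beta)^2\le\sum_km_kH(\alpha_k,\beta_k)^2.
\end{equation}
Indeed, an optimal coupling of $\alpha$ and $\eta$ splits into couplings of $\alpha_k$ and $\eta_k$, where $\eta=\sum_km_k\eta_k$. Hence
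\[
 \MC(\alpha,\eta)\le\sum_km_k\MC(\alpha_k,\eta_k)
 \le\sum_km_k\MC(\beta_k,\eta_k)+\sum_km_kH(\alpha_k,\beta_k)\norm{\eta_k}_2.
\]
The first sum on the right is at most $\MC(\beta,\eta)$, and $\sum_km_k\norm{\eta_k}_2^2=\norm\eta_2^2$. Cauchy--Schwarz and symmetry give \eqref{eq:mixture}.

\emph{Unbounded support.}
By scaling, assume $\norm\mu_p\le1$. Put
\[
 M_k=\bigl\lceil M2^{-kd(p-2)/8}\bigr\rceil,\qquad k_0=\Bigl\lceil\frac{4\log_2M}{d(p-2)}\Bigr\rceil.
\]
For each $k\le k_0$ with $\mu(\mathsf S_k)>0$, approximate the conditional law on $\mathsf S_k$ with $M_k$ atoms as above. Move all mass outside $B(0,2^{k_0})$ to the origin. By \eqref{eq:mixture} and $H\le W_2$, the resulting measure $\alpha$ satisfies
\begin{align*}
 H(\mu,\alpha)^2
 &\lesssim\sum_{k\le k_0}2^{-kp}4^kM_k^{-4/d}+\int_{\abs x>2^{k_0}}\abs x^2\,d\mu\\
 &\le M^{-4/d}\sum_{k\ge0}2^{-k(p-2)/2}+2^{-k_0(p-2)}\lesssim M^{-4/d}.
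\end{align*}
It has at most $1+\sum_{k\le k_0}M_k\le C'M$ atoms, where $C'$ depends only on $d$ and $p$. Run this construction with $\lfloor M/C'\rfloor$ in place of $M$, or take $\alpha=\delta_0$ if $M<C'$. We obtain $\alpha$ with at most $M$ atoms and $H(\mu,\alpha)\lesssim M^{-2/d}$.

\emph{From atoms to cells.}
Lemma~\ref{lem:projection} with $\beta=\mu$ gives a centroid sketch $\hat\mu$ that has the weights of $\alpha$ and satisfies $W_2(\alpha,\hat\mu)\le H(\alpha,\mu)$. Hence
\[
 \rho_\mu\le H(\mu,\alpha)+W_2(\alpha,\hat\mu)\le2H(\mu,\alpha)\lesssim M^{-2/d}.
\]
Lemma~\ref{lem:convexify} makes the sketch convex, which proves \eqref{eq:main}.

By \eqref{eq:one} and Corollary~\ref{cor:certificate}, the difference $W_2^2(\mu,\eta)-W_2^2(\hat\mu,\eta)$ lies in $[-2\rho_\mu\sigma_\eta,\,2\rho_\mu\sigma_\mu]$. This gives \eqref{eq:uniform}. Applying \eqref{eq:uniform} to $\mu$ with $\eta=\nu$, and then to $\nu$ with $\eta=\hat\mu$, gives the bound for two sketches.
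\end{proof}

\end{document}
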